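\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uh}{\widehat{\mathcal{U}}}
\newcommand{\Md}{M_{\mathrm{det}}}
\newcommand{\Mr}{M_{\mathrm{ran}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bfseries The Cost of Approximate Feedback Linearization for a
Nonlinear Hyperbolic PDE Class: Random Versus Fixed Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback that linearizes a transport PDE with a Volterra nonlinearity is an infinite series of nested integrals. For Lipschitz Volterra coefficients with a convergent majorant, we construct a neural operator that reads the coefficients at random points and evaluates the untruncated feedback in $O(\eps^{-2})$ operations, with error at most $\eps$ times the sup norm of the state. It needs no kernels and no training. For each plant, one draw of the points is accurate, with high probability, at all states whose predicted evolution stays in a given ball inside the radius of convergence. When infinitely many Volterra orders are allowed, no controller that accesses the plant through point values achieves a smaller exponent than $2$, and no deterministic one has polynomial cost. For a geometric majorant, the best deterministic controller reads $\exp\Theta(\ln^2(1/\eps))$ values.
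\end{abstract}

\section{Introduction}
\label{sec:intro}

Feedback linearization by Volterra series was developed for parabolic PDEs by Vazquez and Krstic~\cite{VK} and extended to a hyperbolic class by Krstic~\cite{K0}. The resulting feedback has infinitely many terms, and the $n$th of them involves a kernel on an $n$-simplex. Two companion papers make it finite. Part~I~\cite{K1} cuts the series at an order $N$. Part~II~\cite{K2}, following the linear design of~\cite{BSK}, replaces the cut series by a neural operator that takes the plant and the state as its inputs. An adaptive design, also truncated and also using a neural operator, is given in~\cite{K3}.

These approximations are made in order to lower the cost of the feedback, but that cost has not been determined. The network of Part~II comes from a universal approximation theorem, which gives no bound on its size. Its implementation reads the plant coefficients on a grid, and the $n$th coefficient has $n+1$ arguments. For operators that are only known to be Lipschitz, network size can be exponential in a power of the inverse accuracy~\cite{LS}. So the basic question is open. When all Volterra orders are present, how much of the plant must a controller read, and how much must it compute, to linearize the plant to accuracy $\eps$?

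The answer depends on how the points at which the plant is read, called sensors, are chosen. With sensors fixed for the whole plant class, the cost is superpolynomial, whatever the architecture or the training. With random sensors, it is of order $\eps^{-2}$. This is the order of work needed to step a linear transport equation across one transit time on a grid of mesh $\eps$.

Our construction steps the plant across such a grid and replaces the entire Volterra series, at each node, by one random monomial. Each monomial is a very poor estimate. However, the plant responds to its state only through integrals of the state, and the errors cancel in these integrals. The main step of the proof shows that they cancel simultaneously along all paths that the computation could follow. One draw of the sensors therefore defines a static feedback law that is accurate at all relevant states, including discontinuous ones.

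All results assume Lipschitz coefficients whose bounds have a convergent majorant (Assumption~\ref{ass}), and concern states inside its radius of convergence. The contributions are:
\begin{itemize}
\item[(i)] An explicit neural operator of size $O(\eps^{-2})$ for the untruncated feedback. For each plant it is accurate, with high probability, uniformly over the states whose prediction stays in a given ball. A variant has depth $O(\ln^2(1/\eps))$ and is larger by one logarithmic factor (Theorem~\ref{thm:size}).
\item[(ii)] A closed-loop guarantee. If the exact feedback keeps the state in a slightly smaller ball, then for small $\eps$ the network reproduces its trajectory to within $O(\eps)$ for all time. With zero reference, the state decays exponentially to zero (Theorem~\ref{thm:loop}). This dispenses with the small initial data, the Lipschitz trajectory and the contractive network that are assumed in~\cite{K2}.
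\item[(iii)] Lower bounds for every controller that accesses the plant through point values, including dynamic controllers that measure the full state (Theorem~\ref{thm:cost}). Deterministic controllers need at least a constant times $\eps^{-N}$ values for plants of order $N$. If infinitely many orders are allowed, their cost is superpolynomial, and the exponent $2$ in (i) is optimal among randomized controllers.
\end{itemize}

Several ideas are taken from elsewhere. Computing a boundary feedback by prediction along characteristics is the method of Strecker and Aamo~\cite{SA} for semilinear hyperbolic systems. Randomized Euler steps go back to Stengle~\cite{St}. Our monomials use the multilevel telescoping of Heinrich~\cite{He}, with a random level as in Rhee and Glynn~\cite{RG}. Estimating a multilinear form from random entries, uniformly over its arguments, appears in~\cite{AVKK}, and our use of Gaussian comparison follows~\cite{BM}. The counting in the lower bound is that of Bakhvalov~\cite{Ba}, and a similar gap between deterministic and randomized cost is known for path integration~\cite{WW}. The Monte Carlo neural operator of~\cite{CCMJ} samples the kernel integrals inside trained layers, whereas we sample the plant. To our knowledge, neither an upper nor a lower bound on the size of a network for this feedback was known. The new steps are the estimate that is uniform over paths (Lemma~\ref{lem:uniform}), its propagation through the nonlinear prediction, and a family of plants that cannot be identified in closed loop until it is too late to act.

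Section~\ref{sec:operator} defines the feedback operator and Section~\ref{sec:network} the network. Sections~\ref{sec:size}--\ref{sec:proof1} bound its size, Sections~\ref{sec:loop}--\ref{sec:proof2} treat the closed loop, and Sections~\ref{sec:cost}--\ref{sec:proof3} compare it with all other controllers. Section~\ref{sec:conclusion} concludes.

\section{Operator Definition}
\label{sec:operator}

The plant is
\begin{equation}
u_t(x,t)=u_x(x,t)+F[u(\cdot,t)](x),\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0,
\label{eq:plant}
\end{equation}
for $x\in[0,1]$, where $F=\sum_{n\ge1}F_n$ and
\begin{equation}
F_n[p](x)=\int_{T_n(x)}f_n(x,\xi)\prod_{l=1}^n p(\xi_l)\,d\xi,
\qquad T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}.
\end{equation}
A linear term is allowed. No condition is imposed at the outflow end, whose value $y(t):=u(0,t)$ is the output.

\begin{assumption}[Majorant]
\label{ass}
The numbers $a_n\ge0$ are such that $A(z)=\sum_{n\ge1}a_nz^n$ has radius of convergence $\rho\in(0,\infty]$. The plant $\ff=(f_n)_{n\ge1}$ belongs to the class $\mathcal F(a)$ defined by
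\begin{equation}
\|f_n\|_\infty\le n!\,a_n,\qquad \Lip(f_n)\le n!\,a_n,\qquad n\ge1,
\end{equation}
where $\Lip$ is the Euclidean Lipschitz constant on $\Delta_n=\{(x,\xi):0\le x\le1,\ \xi\in T_n(x)\}$.
\end{assumption}

The geometric majorant $a_n=D\rho^{-n}$ is the growth condition of~\cite{K0}, imposed also on the Lipschitz constants. The choice $a_n=\max(B_f,L_f)/n!$ gives $\rho=\infty$ and a single class that contains the classes $\mathcal F_N^\star(B_f,L_f)$ of~\cite{K2} for all $N$.

We fix radii
\[
0<r_0<r<R<R_1<\rho .
\]
The letter $C$ and the constants in $O(\cdot)$ depend only on these radii and on $(a_n)$, and may change from line to line. States and inputs are bounded Borel functions, and $\|\cdot\|_\infty$ is the supremum.

We label characteristics by $s=x+t$ and write
\[
\phi(s,t)=u(s-t,t),\qquad G[\phi](s,t)=F[u(\cdot,t)](s-t).
\]
Thus $G[\phi](s,t)$ depends only on $\phi(s',t)$ for $t\le s'\le s$. A solution of \eqref{eq:plant} is a Borel function, with $\sup|u|<\rho$ on compact time intervals, such that
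\begin{align}
\phi(s,t)&=u_0(s)+\int_0^tG[\phi](s,\tau)\,d\tau, && 0\le t\le s\le1,\label{eq:pred}\\
\phi(s,t)&=U(s-1)+\int_{s-1}^tG[\phi](s,\tau)\,d\tau, && s>1,\ \ s-1\le t\le s.\label{eq:driven}
\end{align}
Equation \eqref{eq:pred} does not involve the input. We call its solution the \emph{prediction} from $u_0$.

\begin{definition}[Feedback operator]
Let $\mathcal D_r(\ff)$ be the set of states $u$ whose prediction $\phi$ exists and satisfies $|\phi|\le r$. For $u\in\mathcal D_r(\ff)$, set
\begin{equation}
\U(\ff,u)=-\int_0^1G[\phi](1,\tau)\,d\tau .
\label{eq:U}
\end{equation}
\end{definition}

The prediction is unique, by Lemma~\ref{lem:plant} below. Following the characteristic $s=t+1$ in \eqref{eq:driven} gives
\begin{equation}
y(t+1)=U(t)-\U(\ff,u(\cdot,t)),\qquad t>0,
\label{eq:io}
\end{equation}
whenever $u(\cdot,t)\in\mathcal D_r(\ff)$. The feedback $U=\U(\ff,u)+v$ therefore turns the plant into the unit delay $y(t+1)=v(t)$.

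\begin{remark}
Near the origin, $\U$ is the infinite Volterra feedback of~\cite{K0}. The transformed state $w=u-\mathcal K[u]$ of that paper satisfies $w_t=w_x$ and $w(0,t)=y(t)$, so \eqref{eq:io} holds with $\mathcal K[u](1)$ in place of $\U$. Formula \eqref{eq:U} does not require the series for $\mathcal K$ to converge. Every state from which some input produces a solution on $[0,1]$ lies in $\mathcal D_r(\ff)$ for some $r<\rho$.
\end{remark}

\section{Neural Operator with Random Sensors}
\label{sec:network}

Let $\langle p\rangle_I$ be the average of $p$ over an interval $I$. Let $\xi^\downarrow$ be the decreasing rearrangement of $\xi$, and put $g_n(x,\xi)=f_n(x,\xi^\downarrow)/n!$ for $\xi\in[0,x]^n$. With $\theta=R/R_1$, define two probability distributions:
\[
\pi_n=(1-\theta)\theta^{n-1},\quad n\ge1,\qquad\qquad
q_\ell=(1-2^{-1/2})\,2^{-\ell/2},\quad\ell\ge0 .
\]

\begin{definition}[Probe]
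A probe at $x\in(0,1]$ is drawn as follows. Choose independently an order $\nu$ with law $\pi$ and a level $\ell$ with law $q$. Then choose $\xi$ uniformly in $[0,x]^\nu$. Cut $[0,x]$ into $2^\ell$ equal intervals, and let $I_l$ be the one that contains $\xi_l$. If $\ell\ge1$, choose the points $\xi'_l$ independently, each uniformly in the interval of level $\ell-1$ that contains $I_l$. The value of the probe on a function $p$ is
\begin{equation}
Z[p]=c\prod_{l=1}^\nu\langle p\rangle_{I_l},\qquad
c=\frac{x^\nu}{\pi_\nu q_\ell}\bigl(g_\nu(x,\xi)-g_\nu(x,\xi')\bigr),
\label{eq:probe}
\end{equation}
where the term $g_\nu(x,\xi')$ is omitted if $\ell=0$.
\end{definition}

A probe reads at most two values of the plant, at points that depend on neither the plant nor the state.

Let $K=2^J$, $h=1/K$, $t_k=kh$ and $S_j=((j-1)h,jh]$. We use arrays $z=(z_{j,k})$ indexed by $1\le j\le K$ and $0\le k<K$. For such an array, let $p_k^z$ be the step function on $(0,1-t_k]$ that equals $z_{j,k}$ on $S_j-t_k$, for $j>k$. Draw the following probes, all independently:
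\begin{itemize}
\item an interior probe $Z_{j,k}$ at $x=(j-k)h$ for each $j>k+1$, with $Z_{j,k}:=0$ at the other nodes;
\item an output probe $Z'_{j,k}$ at $x=1-t_k$ for each $(j,k)$.
\end{itemize}
The neural operator is
\begin{align}
z_{j,0}&=\langle u\rangle_{S_j},\qquad z_{j,k+1}=z_{j,k}+h\,Z_{j,k}[p^z_k],\label{eq:march}\\
\Uh(\ff,u)&=-h^2\sum_{j,k}Z'_{j,k}[p_k^z].\label{eq:out}
\end{align}
Once the probes are drawn, this is a feedforward network. Its inputs are values of the coefficients and cell averages of the state. Its gates are weighted sums and products of two signals, and each product is computed exactly by four units with activation $\max(0,\cdot)^2$.

\section{Theorem: Size is Quadratic at Every Volterra Order}
\label{sec:size}

\begin{theorem}[Size of the neural operator]
\label{thm:size}
Let Assumption~\ref{ass} hold. There is a constant $C$ with the following property. Let $\eps,\delta\in(0,1)$ and $\lambda=\sqrt{\ln(e/\delta)}$, and let $K\ge2$ be a power of two with
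\begin{equation}
K\ge C\max(\lambda/\eps,\ \lambda^4).
\label{eq:K}
\end{equation}
For each $\ff\in\mathcal F(a)$, the following hold with probability at least $1-\delta$ over the probes.
\begin{itemize}
\item[(i)] \emph{(Accuracy.)}
\begin{equation}
|\Uh(\ff,u)-\U(\ff,u)|\le\eps\|u\|_\infty\qquad\text{for all }u\in\mathcal D_r(\ff).
\label{eq:acc}
\end{equation}
\item[(ii)] \emph{(Size.)} The network reads at most $4K^2$ values of the coefficients and $K$ averages of the state, and performs at most $CK^2$ arithmetic operations.
\item[(iii)] \emph{(Depth.)} A second network, with the same inputs and with clipping gates added, satisfies \eqref{eq:acc} and has at most $CK^2\ln K$ gates and depth at most $C\ln^2K$.
\end{itemize}
\end{theorem}

The proof shows first that a probe is a bounded and unbiased estimate of $F$ (Section~\ref{sec:one}). It then bounds sums of probe errors uniformly over a class of paths (Section~\ref{sec:many}). Finally, it shows that the computed path belongs to this class (Section~\ref{sec:complete}).

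\begin{remark}
The estimate \eqref{eq:acc} is uniform in the state, but the exceptional draws depend on the plant. This suffices for feedback, since a closed loop visits many states and contains one plant. If the plant is itself drawn from a distribution on $\mathcal F(a)$, as in training, then one fixed network of the size in (ii) is accurate for a fraction $1-\delta$ of the plants. Indeed, the proof shows that accuracy and size each fail with probability at most $\delta/2$. The size does not depend on the plant, so we may condition on it and apply Fubini's theorem.
\end{remark}

\begin{remark}
Operations are counted in exact real arithmetic. The probes are drawn offline, and one value of a coefficient counts as one input. The constant $C$ does not involve any truncation order. It does come from Gr\"onwall's inequality, and we have not tried to make it small.
\end{remark}

\section{Proof of Theorem~\ref{thm:size}}
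\label{sec:proof1}

\subsection{Bounds on the Plant and on One Probe}
\label{sec:one}

Sorting does not increase Euclidean distances. Hence $g_n$ is bounded by $a_n$ and is $a_n$-Lipschitz, and
\begin{equation}
F_n[p](x)=\int_{[0,x]^n}g_n(x,\xi)\prod_{l=1}^np(\xi_l)\,d\xi .
\label{eq:sym}
\end{equation}

\begin{lemma}[Bounds on $F$]
\label{lem:plant}
If $\|p\|_\infty,\|\tilde p\|_\infty\le R$, then
\begin{gather}
|F[p](x)|\le C\|p\|_\infty,\qquad |F[p](x)-F[p](x')|\le C\|p\|_\infty|x-x'|,\label{eq:Fx}\\
|F[p](x)-F[\tilde p](x)|\le C\sup_{0\le\xi\le x}\Bigl|\int_0^\xi(p-\tilde p)\Bigr|.\label{eq:weak}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:sym}, $F_n[p]$ is bounded by $a_n\|p\|_\infty^n$ and has Lipschitz constant at most $(n+1)a_n\|p\|_\infty^n$. Summing over $n$ gives \eqref{eq:Fx}. For \eqref{eq:weak}, write the difference of the two products in \eqref{eq:sym} as a sum of $n$ terms, the $l$th of which contains the factor $(p-\tilde p)(\xi_l)$. Integrate that term by parts in $\xi_l$. Both $g_n$ and $\partial_{\xi_l}g_n$ are bounded by $a_n$, so the term is at most $2a_nR^{n-1}$ times the supremum in \eqref{eq:weak}. Thus \eqref{eq:weak} holds with constant $2A'(R)$.
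\end{proof}

The lemma holds, with another constant, for any radius below $\rho$. By Gr\"onwall's inequality, predictions and open-loop solutions are unique, and the prediction from $u\in\mathcal D_r(\ff)$ satisfies
\begin{equation}
\sup|\phi|\le C\|u\|_\infty .
\label{eq:predbound}
\end{equation}

Define
\[
b_n=\frac{2\sqrt n\,a_nR^n}{q_0\pi_n},\qquad B=\sum_{n\ge1}n\,b_n .
\]
Since $R^n/\pi_n=\theta R_1^n/(1-\theta)$ and $R_1<\rho$, the constant $B$ is finite.

\begin{lemma}[One probe]
\label{lem:probe}
Every realization of a probe at $x$ satisfies
\begin{equation}
|c|\,R^\nu\le x\,2^{-\ell/2}\,b_\nu .
\label{eq:cbound}
\end{equation}
For each fixed $p$ with $\|p\|_\infty\le R$ and each $n$, we have $\E\bigl[\mathbf 1_{\nu=n}Z[p]\bigr]=F_n[p](x)$.
\end{lemma}

\begin{proof}
For $\ell\ge1$ we have $|\xi-\xi'|\le\sqrt\nu\,2^{1-\ell}$. So the bracket in \eqref{eq:probe} is at most $2\sqrt\nu\,a_\nu2^{-\ell}$ in absolute value, and this is also true for $\ell=0$. This gives \eqref{eq:cbound}.

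Let $p^{(\ell)}$ be obtained by averaging $p$ over the intervals of level $\ell$, so that $\langle p\rangle_{I_l}=p^{(\ell)}(\xi_l)$. The event $\{\nu=n,\ \ell=0\}$ contributes $F_n[p^{(0)}](x)$ to the expectation. Now fix $\nu=n$ and a level $\ell\ge1$. The point $\xi'$ is uniform in $[0,x]^n$. Given $\xi'$, the coordinates $\xi_l$ are independent and uniform in the intervals of level $\ell-1$ that contain the $\xi'_l$. Therefore
\[
\E\Bigl[\prod_lp^{(\ell)}(\xi_l)\Bigm|\xi'\Bigr]=\prod_lp^{(\ell-1)}(\xi'_l),
\]
and this level contributes $F_n[p^{(\ell)}](x)-F_n[p^{(\ell-1)}](x)$. The sum over $\ell$ telescopes, and $p^{(\ell)}\to p$ boundedly in $L^1(0,x)$.
\end{proof}

\subsection{Fluctuations, Uniformly over Paths}
\label{sec:many}

Let $\mathcal P$ be the compact set of arrays that satisfy
\[
|z_{j,k}|\le R,\qquad |z_{j,k+1}-z_{j,k}|\le hB .
\]
No regularity in $j$ is required. For a probe $i$ with position $x_i$ and time index $k_i$, define the error
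\[
\zeta_i(z)=Z_i[p^z_{k_i}]-F[p^z_{k_i}](x_i).
\]
For a deterministic set $Q$ of probes, let
\[
W(Q)=\sup_{0<\sigma\le1}\ \sup_{z\in\sigma\mathcal P}\ \frac1\sigma\Bigl|\sum_{i\in Q}\zeta_i(z)\Bigr| .
\]

We use three standard inequalities. All processes below have continuous paths on $\mathcal P$, and the symbols $\gamma_i$, $\gamma_{il}$ denote independent standard Gaussian variables.
\begin{itemize}
\item \emph{Symmetrization}~\cite{LT}. If the $Y_i$ are independent bounded processes with $Y_i(0)=0$, then $\E\sup_z|\sum_i(Y_i-\E Y_i)|\le2\sqrt{2\pi}\,\E\sup_z\sum_i\gamma_iY_i$.
\item \emph{Sudakov--Fernique}~\cite{Ve}. If centered Gaussian processes satisfy $\E(X_z-X_{\tilde z})^2\le\E(X'_z-X'_{\tilde z})^2$ for all $z,\tilde z$, then $\E\sup X\le\E\sup X'$.
\item \emph{McDiarmid}~\cite{Mc}. If a function $V$ of $M$ independent variables changes by at most $d$ when one variable is changed, then $\mathbb P(V>\E V+t)\le\exp(-2t^2/(Md^2))$ for $t>0$.
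\end{itemize}

\begin{lemma}[Uniform fluctuation bound]
\label{lem:uniform}
For every $Q$ and every $m\ge1$, we have $(\E W(Q)^m)^{1/m}\le C\sqrt{m|Q|}$.
\end{lemma}

\begin{proof}
Put $Y_i(z)=\mathbf 1_{\nu_i=n}Z_i[p^z_{k_i}]$ and $W_n=\sup_{z\in\mathcal P}|\sum_{i\in Q}(Y_i-\E Y_i)(z)|$. Since $Y_i$ is homogeneous of degree $n$ and $\sigma^{n-1}\le1$, Lemma~\ref{lem:probe} gives $W(Q)\le\sum_nW_n$. We fix $n$ and estimate $W_n$.

After symmetrization, condition on the probes and keep those of order $n$. For these, $Y_i=c_i\prod_l\mu_{il}$, where $\mu_{il}(z)=\langle p^z_{k_i}\rangle_{I_{il}}$ lies in $[-R,R]$. With $L_i=\sqrt n\,|c_i|R^{n-1}$, we have
\[
|Y_i(z)-Y_i(\tilde z)|^2\le L_i^2\sum_{l=1}^n|\mu_{il}(z)-\mu_{il}(\tilde z)|^2 .
\]
The Sudakov--Fernique inequality replaces the products by linear functions of $z$:
\begin{equation}
\E_\gamma\sup_{z\in\mathcal P}\sum_i\gamma_iY_i(z)\le
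\E_\gamma\sup_{z\in\mathcal P}\sum_{i,l}\gamma_{il}L_i\,\mu_{il}(z).
\label{eq:SF}
\end{equation}

Let $z^0(s)=z_{j,0}$ on $S_j$. Let $\dot z(s,\tau)=(z_{j,k+1}-z_{j,k})/h$ on $S_j\times(t_k,t_{k+1}]$ for $k\le K-2$, and let $\dot z=0$ on the rest of the unit square. Let $\psi_{il}$ be the indicator of $I_{il}+t_{k_i}$ divided by $|I_{il}|$. Then
\[
\mu_{il}(z)=\int_0^1z^0(s)\psi_{il}(s)\,ds+\int_0^1\!\!\int_0^1\dot z(s,\tau)\,\psi_{il}(s)\mathbf 1_{\tau\le t_{k_i}}\,d\tau\,ds .
\]
Here $\|z^0\|_{L^2}\le R$, $\|\dot z\|_{L^2}\le B$ and $\|\psi_{il}\|_{L^2}^2=1/|I_{il}|$. By the Cauchy--Schwarz inequality in $L^2$, followed by Jensen's inequality, the right side of \eqref{eq:SF} is at most
\[
(R+B)\Bigl(\sum_{i,l}L_i^2/|I_{il}|\Bigr)^{1/2}.
\]
Now $|I_{il}|=x_i2^{-\ell_i}$. The factor $2^{-\ell/2}$ in \eqref{eq:cbound} compensates exactly for the short intervals and gives $L_i^2/|I_{il}|\le nb_n^2/R^2$. Therefore $\E W_n\le Cnb_n\sqrt{|Q|}$.

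Since $|Y_i|\le b_n$, changing one probe changes $W_n$ by at most $2b_n$. Integrating McDiarmid's tail bound gives $(\E W_n^m)^{1/m}\le Cnb_n\sqrt{m|Q|}$. Sum over $n$.
\end{proof}

Write $\zeta_{j,k}$ and $\zeta'_{j,k}$ for the errors of the interior and output probes, with $\zeta_{j,k}=0$ where there is no probe.

\begin{lemma}[Partial sums]
\label{lem:sums}
With probability at least $1-\delta/2$, the following hold for all $\sigma\in(0,1]$, all $z\in\sigma\mathcal P$, and all indices:
\begin{align}
h^2\Bigl|\sum_{j=j_1}^{j_2}\sum_{k'<k}\zeta_{j,k'}(z)\Bigr|&\le C\sigma\lambda h,\label{eq:rect}\\
h\Bigl|\sum_{k'<k}\zeta_{j,k'}(z)\Bigr|&\le C\sigma\lambda h^{1/4},\label{eq:row}\\
h^2\Bigl|\sum_{j,k}\zeta'_{j,k}(z)\Bigr|&\le C\sigma\lambda h .\label{eq:outsum}
\end{align}
\end{lemma}

\begin{proof}
For $\kappa=(\kappa_1,\kappa_2)\in\{0,\dots,J\}^2$, cut the index square into $2^{|\kappa|}$ equal rectangles, where $|\kappa|=\kappa_1+\kappa_2$, with sides $2^{-\kappa_1}K$ in $j$ and $2^{-\kappa_2}K$ in $k$. Let $W_\kappa$ be the largest value of $W$ over the sets of interior probes in these rectangles. For $m\ge8$, Lemma~\ref{lem:uniform} gives
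\[
(\E W_\kappa^m)^{1/m}\le C\,2^{|\kappa|/m}\sqrt m\,K2^{-|\kappa|/2}\le C\sqrt m\,K\,2^{-3|\kappa|/8}.
\]
Let $Q'$ be the set of output probes, and put
\[
\Xi=hW(Q')+h\sum_\kappa2^{|\kappa|/4}W_\kappa .
\]
Then $(\E\Xi^m)^{1/m}\le C\sqrt m$. Markov's inequality with $m=8\lambda^2$ gives $\Xi\le C\lambda$ with probability at least $1-\delta/2$.

An initial segment of indices is a disjoint union of dyadic intervals, at most one of each length. The sum in \eqref{eq:rect} is a difference of two sums over products of initial segments, so its absolute value is at most $2\sigma\sum_\kappa W_\kappa\le2\sigma\Xi/h$. The sum in \eqref{eq:row} needs only rectangles with $\kappa_1=J$, so its absolute value is at most $\sigma2^{-J/4}\Xi/h$. Finally, \eqref{eq:outsum} follows from $hW(Q')\le\Xi$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:size}}
\label{sec:complete}

We work on the event of Lemma~\ref{lem:sums}, which does not depend on the state. Let $u\in\mathcal D_r(\ff)$ have prediction $\phi$. The case $u=0$ is trivial, so write $\sup|\phi|=\sigma r$ with $0<\sigma\le1$. For $j>k$, set $\bar z_{j,k}=\langle\phi(\cdot,t_k)\rangle_{S_j}$, and let $\bar p_k$ be the corresponding step function. Let $z$ be the computed array \eqref{eq:march}, and write $p_k=p_k^z$.

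\emph{Consistency.} We claim that, for $j>k$, $s\in S_j$ and $t_k\le\tau\le\min(t_{k+1},s)$,
\begin{equation}
\bigl|G[\phi](s,\tau)-F[\bar p_k]((j-k)h)\bigr|\le C\sigma h .
\label{eq:cons}
\end{equation}
For $0\le\xi\le s-\tau$, consider $\int_\tau^{\tau+\xi}\phi(s',\tau)\,ds'$. Replace $\phi(s',\tau)$ by $\phi(s',t_k)$, then move the limits to $t_k$ and $t_k+\xi$, and then replace the integrand by its cell averages. The first step changes the integral by $O(\sigma h)$, by \eqref{eq:pred} and \eqref{eq:Fx}. Each of the other two changes it by at most $2\sigma rh$. The result is $\int_0^\xi\bar p_k$. Hence \eqref{eq:weak} gives $G[\phi](s,\tau)=F[\bar p_k](s-\tau)+O(\sigma h)$. Since $|s-\tau-(j-k)h|\le2h$, the claim follows from \eqref{eq:Fx}.

\emph{The computed path stays in $\sigma\mathcal P$.} For $j>k$, put $e_{j,k}=z_{j,k}-\bar z_{j,k}$, and let
\[
E_k=\sup_\xi\Bigl|\int_0^\xi(p_k-\bar p_k)\Bigr|=\max_{j>k}\ h\Bigl|\sum_{j'=k+1}^je_{j',k}\Bigr| .
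\]
We prove by induction on $k$ that
\begin{equation}
\max_j|z_{j,k}|\le\sigma R,\qquad E_k\le C\sigma\lambda h .
\label{eq:ind}
\end{equation}
At $k=0$ we have $e_{j,0}=0$, so \eqref{eq:ind} holds.

Suppose that the first bound holds at all times before $k$, and define the stopped array $\tilde z_{j,k'}=z_{j,\min(k',k-1)}$. By \eqref{eq:cbound}, its increments are at most $h\,b_\nu\sigma^\nu\le h\sigma B$. Thus $\tilde z\in\sigma\mathcal P$, and Lemma~\ref{lem:sums} applies to $\tilde z$ even though $\tilde z$ depends on the probes. Average \eqref{eq:pred} over $S_j$, subtract it from the sum of the steps \eqref{eq:march}, and use \eqref{eq:cons}. For $j>k$ this gives
\begin{equation}
e_{j,k}=h\sum_{k'<k}\zeta_{j,k'}(\tilde z)+h\sum_{k'<k}\bigl(F[p_{k'}]-F[\bar p_{k'}]\bigr)((j-k')h)+O(\sigma h).
\label{eq:err}
\end{equation}
By \eqref{eq:weak}, the middle term is at most $Ch\sum_{k'<k}E_{k'}$ in absolute value. Sum \eqref{eq:err} over the cells $k+1,\dots,j$, multiply by $h$, and apply \eqref{eq:rect}:
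\[
E_k\le C\sigma\lambda h+Ch\sum_{k'<k}E_{k'} .
\]
The same inequality holds at every earlier time. The discrete Gr\"onwall inequality gives the second bound in \eqref{eq:ind}, with a constant independent of $k$ and $K$.

Returning to \eqref{eq:err} and using \eqref{eq:row}, we get $|e_{j,k}|\le C\sigma\lambda h^{1/4}$. By \eqref{eq:K}, this is at most $\sigma(R-r)$. Hence $|z_{j,k}|\le\sigma R$ for $j>k$. For $j\le k$ we have $z_{j,k}=z_{j,k-1}$. This closes the induction and shows that $z\in\sigma\mathcal P$.

\emph{(i) Accuracy.} By \eqref{eq:U}, \eqref{eq:out}, and \eqref{eq:cons} with $s=1$,
\[
\Uh(\ff,u)-\U(\ff,u)=-h^2\sum_{j,k}\zeta'_{j,k}(z)-h\sum_k\bigl(F[p_k]-F[\bar p_k]\bigr)(1-t_k)+O(\sigma h).
\]
This is $O(\sigma\lambda h)$ by \eqref{eq:outsum}, \eqref{eq:weak} and \eqref{eq:ind}. Since $\sigma\le C\|u\|_\infty$ by \eqref{eq:predbound}, condition \eqref{eq:K} gives \eqref{eq:acc}.

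\emph{(ii) Size.} There are at most $2K^2$ probes. At each time $k$, the partial sums of $z_{j,k}$ over $j$ cost at most $K$ additions. Every interval average of $p_k$ is a fixed linear combination of at most four of these sums. A probe of order $\nu$ therefore costs $O(\nu)$ operations. The orders are independent and geometric, so Chernoff's bound shows that their sum is at most $CK^2$, except with probability $e^{-K^2}\le\delta/2$.

\emph{(iii) Depth.} Let $\sat$ clip to $[-R,R]$. Starting from $z^{[0]}=0$, replace the time stepping by the sweeps
\[
z^{[d+1]}_{j,k}=\sat\Bigl(\langle u\rangle_{S_j}+h\sum_{k'<k}Z_{j,k'}\bigl[p_{k'}^{z^{[d]}}\bigr]\Bigr).
\]
The computed array $z$ is a fixed point, because $|z_{j,k}|\le R$. By \eqref{eq:cbound}, every probe is Lipschitz in the sup norm on the ball of radius $R$, with constant $L=B/R$. Induction on $d$ gives
\[
\max_j|z^{[d]}_{j,k}-z_{j,k}|\le\sigma R\,(Lh)^d\binom kd\le\sigma R\,\frac{L^d}{d!}.
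\]
For $d=\lceil eL+\ln K\rceil$, the right side is at most $\sigma Rh$. Using $z^{[d]}$ in \eqref{eq:out} then adds an error $O(\sigma h)$. A sweep consists of partial sums in $j$, products, and partial sums in $k$. The partial sums of $K$ numbers need $O(K)$ gates and depth $O(\ln K)$~\cite{LF}, and the products are computed by balanced trees. Each sweep thus has $O(K^2)$ gates and depth $O(\ln K)$. \qed

\section{Closed Loop under Neural-Operator Feedback}
\label{sec:loop}

Let $u^*$ be any solution of the plant with $|u^*|\le r_0$ for all time, and put $v(t)=u^*(0,t+1)$. By \eqref{eq:io}, $u^*$ is the trajectory produced by the exact law $U=\U(\ff,u)+v$. We compare it with the trajectory produced by the network.

\begin{theorem}[Approximate linearization and stability]
\label{thm:loop}
Let Assumption~\ref{ass} hold. There are constants $C_1\ge1$ and $\eps_0\in(0,1/(2C_1)]$, depending only on $(a_n)$ and the radii, with the following property. Let $\Uh$ be a locally Lipschitz function of finitely many interval averages of the state that satisfies \eqref{eq:acc} with $\eps\le\eps_0$, such as either network of Theorem~\ref{thm:size}. For every $u^*$ as above, the closed loop
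\[
U(t)=\Uh(u(\cdot,t))+v(t),\qquad u_0=u^*(\cdot,0),
\]
has a unique solution on $[0,\infty)$, and the following hold.
\begin{itemize}
\item[(i)] \emph{(Tracking.)} For all $t\ge0$, $\|u(\cdot,t)-u^*(\cdot,t)\|_\infty\le C_1r\eps$ and $\|u(\cdot,t)\|_\infty\le r$.
\item[(ii)] \emph{(Linearization.)} For all $t>0$, $|y(t+1)-v(t)|\le\eps\|u(\cdot,t)\|_\infty$.
\item[(iii)] \emph{(Exponential decay.)} If $v(t)=0$ for $t>0$, then
\begin{equation}
\|u(\cdot,t)\|_\infty\le C\,(C_1\eps)^k\,\|u_0\|_\infty\qquad\text{for }t>k,\quad k=0,1,2,\dots
\label{eq:decay}
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
One successful draw of the probes serves all initial states, all references and all times. There is no residual ball in \eqref{eq:decay}, because the error in \eqref{eq:acc} is proportional to the state.
\end{remark}

\section{Proof of Theorem~\ref{thm:loop}}
\label{sec:proof2}

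\emph{The output controls the state.} Suppose that $\phi$ and $\tilde\phi$ are bounded by $R$ and solve the plant equation on a triangle $t_1\le t\le s\le s_1$, with $s_1-t_1\le1$. On this triangle,
\begin{equation}
\phi(s,t)=y(s)-\int_t^sG[\phi](s,\tau)\,d\tau ,
\label{eq:side}
\end{equation}
and likewise for $\tilde\phi$. Let $D(s)=\sup_t|\phi-\tilde\phi|(s,t)$. By \eqref{eq:weak}, $D(s)\le|y(s)-\tilde y(s)|+C\int_{t_1}^sD$. Gr\"onwall's inequality gives $C_1\ge1$ such that, on the triangle,
\begin{equation}
|\phi-\tilde\phi|\le C_1\sup_{t_1\le s\le s_1}|y(s)-\tilde y(s)| .
\label{eq:flat}
\end{equation}
We take $\eps_0=(r-r_0)/(2C_1r)$.

\emph{A clipped closed loop.} Let $\phi^*$ correspond to $u^*$. Set $\phi=\phi^*$ for $s\le1$, and for $s>1$ consider
\begin{equation}
\phi(s,t)=v(s-1)+\Uh\bigl(\sat u(\cdot,s-1)\bigr)+\int_{s-1}^tG[\sat\phi](s,\tau)\,d\tau .
\label{eq:clipped}
\end{equation}
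The map $\Uh\circ\sat$ is bounded and Lipschitz in the $L^1$ norm. By this fact and \eqref{eq:weak}, the right sides of \eqref{eq:clipped} for two candidates differ by at most $L'\int_1^sD$. Here $D(s)$ is the supremum distance between the candidates on characteristic $s$, and $L'$ is finite. So \eqref{eq:clipped} is a Volterra equation in $s$, and Picard iteration converges, locally uniformly, to a solution defined for all $s$. The same estimate, with a larger radius in place of $R$, proves uniqueness for the unclipped closed loop.

The solution is Lipschitz in $t$, so $t\mapsto u(\cdot,t)$ is continuous in $L^1$. Together with \eqref{eq:Fx}, this shows that $\phi(s,t)-v(s-1)$ extends continuously from $s>1$ to $s\ge1$. By \eqref{eq:side}, so does $\phi^*(s,t)-v(s-1)$. Thus $\phi-\phi^*$ is continuous for $s>1$, and as $s\downarrow1$ it tends uniformly to $\Uh(u_0)-\U(\ff,u_0)$. This number is at most $\eps r<r-r_0$ in absolute value.

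\emph{(i)--(ii) The clipping is inactive.} Let $\bar s$ be the supremum of all $s_1$ such that $|\phi-\phi^*|\le r-r_0$ on the characteristics $s\le s_1$. We have just shown that $\bar s>1$. For $s<\bar s$ we have $|\phi|\le r$, so the clipping has no effect. If $1<s<\bar s$, then the prediction from $u(\cdot,s-1)$ is a translate of a piece of $\phi$, and hence $u(\cdot,s-1)\in\mathcal D_r(\ff)$. Now \eqref{eq:io} and \eqref{eq:acc} give
\[
|y(s)-v(s-1)|\le\eps\|u(\cdot,s-1)\|_\infty\le\eps r .
\]
The outputs of $u$ and $u^*$ agree on $[0,1]$. By \eqref{eq:flat},
\[
|\phi-\phi^*|\le C_1r\eps\le(r-r_0)/2\qquad\text{for }s<\bar s .
\]
If $\bar s$ were finite, continuity would extend the defining bound beyond $\bar s$. Hence $\bar s=\infty$, which proves existence, (i) and (ii).

\emph{(iii) Decay.} Comparison with the zero solution in \eqref{eq:flat} gives $\|u(\cdot,t)\|_\infty\le C_1\sup_{[t,t+1]}|y|$. Let $Y_k=\sup_{t>k}\|u(\cdot,t)\|_\infty$, which is at most $r$. On $[0,1]$ we have $|y|\le C\|u_0\|_\infty$, by \eqref{eq:predbound}. With (ii), this gives
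\[
Y_0\le\max(C\|u_0\|_\infty,\ C_1\eps Y_0),\qquad Y_{k+1}\le C_1\eps Y_k .
\]
Since $C_1\eps<1$, the bound \eqref{eq:decay} follows. \qed

\section{Theorem: Fixed Sensors Cost More}
\label{sec:cost}

We now compare the network with every controller that reads point values of the plant.

\begin{definition}[Cost of linearization]
A pair $(\ff,u_0)$ with $\ff\in\mathcal F(a)$ is \emph{admissible} if the plant has a solution from $u_0$ with $|u^*|\le r_0$ for all time and $u^*(0,t)=0$ for $t>1$.

An \emph{$M$-sensor controller} knows the class $\mathcal F(a)$, observes the full state history, and reads at most $M$ values $f_n(x,\xi)$. It may choose each point using everything it has observed, and its computations are unrestricted. It must be causal, and it must determine the input uniquely for as long as the solution exists. A randomized controller also uses a random seed. A controller \emph{succeeds} if the solution exists on $[0,1]$ and
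\begin{equation}
\|u(\cdot,1)\|_{L^1}\le\eps .
\label{eq:task}
\end{equation}
Let $\Md(\eps)$ be the least $M$ for which a deterministic controller succeeds on every admissible pair. Let $\Mr(\eps)$ be the least $M$ for which a randomized controller succeeds on every admissible pair with probability at least $2/3$.
\end{definition}

By \eqref{eq:flat}, the exact feedback makes the left side of \eqref{eq:task} zero. Condition \eqref{eq:task} is a weak form of the practical attractivity in~\cite[Theorem~3(iii)]{K2}. Any trained network that reads the coefficients on a fixed grid is a deterministic controller in the above sense.

\begin{theorem}[Cost of linearization]
\label{thm:cost}
Let Assumption~\ref{ass} hold, let $0<\eps\le1/2$, and let $\alpha>0$ satisfy $\alpha+A(\alpha)\le r_0$.
\begin{itemize}
\item[(i)] \emph{(Lower bounds.)} There is an absolute constant $c_*\in(0,1)$ such that, for every $n\ge1$ and with $\beta_n=a_n(c_*\alpha)^n/\eps$,
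\begin{equation}
\Md(\eps)\ge\tfrac12\lfloor\beta_n\rfloor^{\,n},\qquad
\Mr(\eps)\ge\tfrac12\bigl\lfloor\beta_n^{2/(n+2)}\bigr\rfloor^{\,n}.
\label{eq:lower}
\end{equation}
These bounds already hold for one Lipschitz initial state of norm $\alpha$, and for plants in which only $f_n$ is nonzero.
\item[(ii)] \emph{(Upper bounds.)} $\Mr(\eps)\le C\eps^{-2}$ and $\Md(\eps)\le\exp(C\ln^2(1/\eps))$.
\item[(iii)] \emph{(Infinitely many orders.)} If infinitely many $a_n$ are positive, then, as $\eps\to0$,
\[
\frac{\ln\Mr(\eps)}{\ln(1/\eps)}\to2,\qquad\frac{\ln\Md(\eps)}{\ln(1/\eps)}\to\infty .
\]
\item[(iv)] \emph{(Geometric majorant.)} If $a_n=D\rho^{-n}$ for $n\ge2$, with $D>0$ and $\rho<\infty$, then, for small $\eps$,
\[
\eps^{-2}e^{-C\sqrt{\ln(1/\eps)}}\le\Mr(\eps)\le C\eps^{-2},\qquad
C^{-1}\ln^2\frac1\eps\le\ln\Md(\eps)\le C\ln^2\frac1\eps .
\]
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{thm:cost}}
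\label{sec:proof3}

The obstacle to a lower bound is that the controller can learn the plant by watching the state. We use plants whose nonlinearity is inactive until $t=3/4$, although its effect must be cancelled by inputs applied before $t=1/8$.

\emph{Test plants.} We may assume that $a_n>0$. Let
\[
u_0(x)=\alpha\min\bigl(1,\ 32\max(x-7/8,0)\bigr),
\]
which vanishes on $[0,7/8]$ and equals $\alpha$ on $[29/32,1]$. Let $\chi(x)=\max(0,\,1/8-|x-3/8|)$, which is supported in $[1/4,1/2]$. The box
\[
\Pi=\prod_{l=1}^n\Bigl[\frac18-\frac l{16n},\ \frac18-\frac{l-1}{16n}\Bigr]
\]
is contained in $[1/16,1/8]^n\cap T_n(1/8)$. For a $1$-Lipschitz function $g$ on $\mathbb R^n$ supported in $\Pi$, take
\[
f_n(x,\xi)=n!\,a_n\,\chi(x)g(\xi),
\]
and let all other coefficients vanish. Since $|\chi|\le1/8$ and $|g|\le1/32$, this plant belongs to $\mathcal F(a)$. Along a solution, $F[u(\cdot,t)](x)=\chi(x)\Phi(t)$, where
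\[
\Phi(t)=n!\,a_n\int_\Pi g(\xi)\prod_lu(\xi_l,t)\,d\xi .
\]

\emph{Admissibility.} Let $y^*=u_0$ on $[0,1]$ and $y^*=0$ afterwards. Define $\Phi^*(t)$ like $\Phi(t)$, with $y^*(\xi_l+t)$ in place of $u(\xi_l,t)$, and set
\[
\phi^*(s,t)=y^*(s)-\int_t^s\chi(s-\tau)\Phi^*(\tau)\,d\tau .
\]
Then $u^*(x,t)=y^*(x+t)$ for $x\le1/4$, so $u^*$ solves the plant equation with output $y^*$. Since $\Phi^*=0$ on $[0,3/4]$, its initial state is $u_0$. Since $n!\,|\Pi|\le1$, it is bounded by $\alpha+a_n\alpha^n\le r_0$. Thus $(\ff,u_0)$ is admissible.

\emph{The state reveals nothing in time.} For any input, the solution of the pure transport equation vanishes for $x\le1/8$ and $t\le3/4$. By uniqueness, it is also the solution of the plant on $[0,3/4]$, and $\Phi=0$ on this interval. Therefore, for a given seed, the input on $[0,1/8]$ depends on $g$ only through the values that the controller reads.

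If $\xi\le1/8$ and $\tau\le7/8$, the characteristic through $(\xi,\tau)$ has left the support of $\chi$ by time $3/4$. So $u(\xi,\tau)=u_0(\xi+\tau)$. For $0<x\le1/8$, equation \eqref{eq:driven} gives
\[
u(x,1)=U(x)+\int_{3/4}^{3/4+x}\chi(1+x-\tau)\Phi(\tau)\,d\tau .
\]
Integrating in $x$, we obtain
\begin{equation}
\int_0^{1/8}u(x,1)\,dx=\int_0^{1/8}U(t)\,dt+n!\,a_n\int_\Pi g(\xi)\,\omega(\xi)\,d\xi ,
\label{eq:reduce}
\end{equation}
where
\[
\omega(\xi)=\int_0^{1/8}\!\int_{3/4}^{3/4+x}\Bigl(\frac34+x-\tau\Bigr)\prod_lu_0(\xi_l+\tau)\,d\tau\,dx .
\]
The product equals $\alpha^n$ when $\tau\ge27/32$. Hence $\omega\ge c_0\alpha^n$ on $\Pi$, with $c_0=32^{-3}/6$.

\emph{Independent signs.} For an integer $m\ge1$, cut $\Pi$ into $m^n$ cubes of side $\eta=1/(16nm)$. To each cube attach the function that gives the distance to its complement. This function has integral $\eta^{n+1}/(2(n+1))$. Multiply it by a factor in $(0,1]$, chosen so that its contribution to the last term of \eqref{eq:reduce} is exactly
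\[
\Lambda=n!\,a_n\,c_0\alpha^n\frac{\eta^{n+1}}{2(n+1)} .
\]
Since $n!\ge(n/e)^n$, there is an absolute constant $c_*\in(0,1)$ such that
\begin{equation}
\Lambda\ge8a_n(c_*\alpha)^nm^{-n-1}=8\eps\beta_n\,m^{-n-1}.
\label{eq:Lambda}
\end{equation}
Let $g$ be the sum of these functions with signs $\varsigma_\iota=\pm1$. It is $1$-Lipschitz, because each summand vanishes on the boundary of its cube. The last term of \eqref{eq:reduce} equals $\Lambda\sum_\iota\varsigma_\iota$, and each reading reveals at most one sign. Suppose that $M\le m^n/2$. Then the number $k$ of signs that are still unread at time $1/8$ is at least $m^n/2$.

\emph{(i) Deterministic controllers.} Take $m=\lfloor\beta_n\rfloor$. The bound is trivial if $m=0$. Run the controller with all signs positive, and then reverse the $k$ unread signs. The readings and the input on $[0,1/8]$ do not change, while \eqref{eq:reduce} changes by $2\Lambda k$. So, for one of the two plants, either the solution fails to exist on $[0,1]$ or
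\[
\|u(\cdot,1)\|_{L^1}\ge\Lambda m^n/2\ge4\eps\beta_n/m>\eps .
\]

\emph{(i) Randomized controllers.} Take $m=\lfloor\beta_n^{2/(n+2)}\rfloor$, which we may again assume is positive. Choose the signs independently and uniformly. Conditionally on the seed and on the readings up to time $1/8$, the $k$ unread signs remain independent and uniform. The values of their sum are spaced by $2$, and each has probability at most $\min(1/2,k^{-1/2})$. An interval of length $\sqrt k/2$ contains at most one of these values if $k<16$, and at most $\sqrt k/2$ of them otherwise. In both cases it has probability at most $1/2$. Thus, with probability at least $1/2$, the right side of \eqref{eq:reduce} has absolute value greater than
\[
\frac{\Lambda\sqrt k}4\ge\sqrt2\,\eps\beta_n\,m^{-1-n/2}>\eps .
\]
For some choice of signs, the controller therefore succeeds with probability at most $1/2$. This proves \eqref{eq:lower}.

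\emph{(ii) Upper bounds.} Apply Theorem~\ref{thm:size} with $\delta=1/3$, with accuracy a small multiple of $\eps$, and with $K\le C/\eps$. Then \eqref{eq:decay} with $k=1$, and the continuity of the state in $L^1$, give \eqref{eq:task}. Hence $\Mr(\eps)\le C\eps^{-2}$.

For the deterministic bound, let $N=\lceil\ln K/\ln(1/\theta)\rceil$. For each $n\le N$, read $f_n$ on an $h$-net of $\Delta_n$ with at most $\lceil K\sqrt{n+1}\,\rceil^{n+1}$ points. This takes at most $\exp(C\ln^2K)$ readings. Choose any $\tilde\ff\in\mathcal F(a)$ that is consistent with them, and let $\tilde F$ be its nonlinearity. For $\|p\|_\infty\le R$,
\[
|F[p]-\tilde F[p]|\le2\Bigl(h\sum_{n\le N}a_nR^{n-1}+\sum_{n>N}a_nR^{n-1}\Bigr)\|p\|_\infty\le Ch\|p\|_\infty .
\]
The controller knows $\tilde\ff$, so it can select probes for which the conclusion of Lemma~\ref{lem:sums} holds for $\tilde\ff$. It then applies $\Uh(\tilde\ff,\cdot)$. In Section~\ref{sec:complete}, the difference $F-\tilde F$ only adds $O(\sigma h)$ to \eqref{eq:err} and to the output error. Hence this network approximates $\U(\ff,\cdot)$ as in \eqref{eq:acc}, and Theorem~\ref{thm:loop} applies.

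\emph{(iii)--(iv) Choice of the order.} For a fixed $n$ with $a_n>0$, the bounds \eqref{eq:lower} are of order $\eps^{-n}$ and $\eps^{-2n/(n+2)}$ as $\eps\to0$. Letting $n$ grow and using (ii) proves (iii).

In case (iv), $\beta_n=D\varrho^n/\eps$ with $\varrho=c_*\alpha/\rho<1$. The order $n=\lfloor\ln(1/\eps)/(2\ln(1/\varrho))\rfloor$ gives $\beta_n\ge D\eps^{-1/2}$, and so $\ln\Md\ge C^{-1}\ln^2(1/\eps)$ for small $\eps$. The order $n=\lceil\sqrt{\ln(1/\eps)}\,\rceil$ gives, for small $\eps$,
\[
\ln\Mr\ge\frac{2n}{n+2}\ln\beta_n-(n+1)\ln2\ge2\ln\frac1\eps-C\sqrt{\ln\frac1\eps}\,.
\]
The upper bounds are those of (ii). \qed

\begin{remark}
The same plants give a lower bound for the approximation theorem of Part~II~\cite[Theorem~2]{K2}. Take $n=N$ and $N!\,a_N=\min(B_f,L_f)$, and consider the state $\tilde u(x)=u_0(\min(x+1/8,1))$. For small $\alpha$, it lies in the Lipschitz state class used there. The computation leading to \eqref{eq:reduce} gives $\U(\ff,\tilde u)=-N!\,a_N\int_\Pi g\,\tilde\omega$, where
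\[
\tilde\omega(\xi)=\int_{3/4}^{7/8}\Bigl(\frac78-\tau\Bigr)\prod_lu_0(\xi_l+\tau)\,d\tau\ge c_0\alpha^N .
\]
This value is homogeneous of degree $N$ in $\alpha$, so truncation at order $N$ does not change it. Reversing the unread signs shows that a network with fixed point sensors and uniform accuracy $\eps$ needs at least $c_N\eps^{-N}$ sensors for small $\eps$, where $c_N>0$ does not depend on $\eps$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For plants with Lipschitz coefficients and a convergent majorant, the infinite Volterra feedback can be evaluated without truncation, kernels or training. A network with random sensors reaches accuracy $\eps$ at cost $O(\eps^{-2})$, with high probability for each plant. For small $\eps$, it reproduces every trajectory of the exact design that stays in the prescribed ball. When infinitely many orders are allowed, the exponent $2$ is optimal among controllers that read point values, and sensors that must work for all plants at once have superpolynomial cost.

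The results are asymptotic in $\eps$, and no numerical comparison is made here. The lower bounds do not cover controllers that are given integrals of the coefficients or a simulator of the plant. For the geometric majorant, a factor $\exp O(\sqrt{\ln(1/\eps)})$ separates the two bounds on $\Mr$. The parabolic design of~\cite{VK} has no prediction along characteristics, and the present method does not determine its cost.

\end{document}
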